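# Replacing γ by a Nearby Center Constant in Newton's Method: Nearly Finite-Rank Nonlinearities in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the gamma condition, Newton's method converges if $\beta\gamma\le 3-2\sqrt2$. The equation is already solvable if $\beta\gamma_0\le 3-2\sqrt2$, where $\gamma_0\le\gamma$ is the center constant. We consider operators on an arbitrary Banach space whose normalized derivative differs from the identity by an operator of bounded rank plus one of norm at most $1/2$. This covers finite-dimensional systems in any norm.

For these operators the solvability criterion implies convergence, provided that the second derivative is Dini continuous and $\gamma/\gamma_0\le\kappa$. Here $\kappa>1$ depends only on the rank and the modulus of continuity. Dini's condition cannot be weakened, even in dimension three. Without a second derivative, the solvability criterion is reached up to an error smaller than every power of $\gamma/\gamma_0-1$ as $\gamma/\gamma_0\to1$. On the real line no second derivative is needed, and the best $\kappa$ is $1.8095\ldots$

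**AMS Subject Classification:** 65J15, 65H10, 47J25.

**Key Words:** *Newton's method, Banach space, semilocal convergence, gamma condition, center condition, Dini continuity, analytic operator.*

## 1. Introduction

Let $X,Y$ be real Banach spaces (complex spaces are regarded as real), let $D\subseteq X$ be open, and let $F:D\to Y$ be Fréchet-differentiable. We ask when a solution $x^*$ of

$$F(x)=0\tag{1.1}$$

is the limit of Newton's method

$$x_{n+1}=N(x_n),\qquad N(x)=x-F'(x)^{-1}F(x).\tag{1.2}$$

We assume that $F'(x_0)$ is invertible, write $U$ and $\overline U$ for open and closed balls, and set

$$\beta=\|F'(x_0)^{-1}F(x_0)\|,\qquad b=3-2\sqrt2,\qquad c=1/\sqrt2,\qquad \rho=1-c .$$

For analytic $F$, Smale [15] gave a convergence test in terms of $\beta$ and

$$\gamma(F,x_0)=\sup_{j\ge2}\big\|F'(x_0)^{-1}F^{(j)}(x_0)/j!\big\|^{1/(j-1)}.$$

Wang and Han [18] found the best constant in this test, and Wang later removed analyticity.

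**Theorem 1.1** ([16], [17], [18]). *Suppose that*

$$\|F'(x_0)^{-1}F''(x)\|\le \frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\tag{1.3}$$

*on $\overline U(x_0,\rho/\gamma)\subseteq D$, and that*

$$\beta\gamma\le b.\tag{1.4}$$

*Then (1.2) is well defined and converges to a solution of (1.1).*

Argyros [1, Theorem 2.5] added a second constant $\gamma_0\le\gamma$, which controls only $F'(x)-F'(x_0)$. His theorem retains the criterion (1.4). Weaker criteria based on center conditions or restricted domains appear in [2], [3], [13]. A center condition alone gives convergence under a considerably stronger restriction on $\beta\gamma_0$; see [8].

The limit for all such criteria is

$$\beta\gamma_0\le b.\tag{1.5}$$

Indeed, (1.5) guarantees a solution [17], and beyond it there may be none. We know of no published two-constant criterion for (1.2) that reaches (1.5) when $\gamma_0<\gamma$. The usual majorizing sequences cannot reach it (Remark 2.10).

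Suppose that $I-F'(x_0)^{-1}F'(x)$ always lies within $1/2$ of an operator of rank at most $r$. Nothing is assumed about the norm of $X$. Under the $(\gamma_0,\gamma)$ condition we obtain the following.

- (a) For $\gamma/\gamma_0$ close enough to $1$, depending on $r$, Newton's method converges if $\beta\gamma_0\le b-\exp\big(-(\gamma/\gamma_0-1)^{-1/(80(r+1))}\big)$.
- (b) If in addition $F''$ has a Dini modulus of continuity $\omega$, then (1.5) itself suffices for $\gamma/\gamma_0\le\kappa$, where $\kappa=\kappa(r,\omega)>1$. For analytic systems in Smale's setting, $\kappa$ depends only on the dimension.
- (c) Dini's condition in (b) is sharp, already in $\mathbf R^3$ with the maximum norm.
- (d) For $X=Y=\mathbf R$, with no assumption on $F''$, criterion (1.5) suffices for all $F$ if and only if $\gamma/\gamma_0\le1.8095\ldots$ This admits values of $\beta\gamma$ up to $0.3104\ldots$, against $0.1715\ldots$ in (1.4).

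The ranges of $\gamma/\gamma_0$ that our proofs give in (a) and (b) are very narrow, and we do not claim either result without the rank condition. Section 2 proves (a)–(c), and Section 3 proves (d).

## 2. Semilocal Convergence Analysis in Banach Spaces

**Definition 2.1.** Let $0<\gamma_0\le\gamma<\gamma_0/\rho$ and $\overline U=\overline U(x_0,\rho/\gamma_0)\subseteq D$. The operator $F$ satisfies the *$(\gamma_0,\gamma)$ condition* if for all $x,y\in\overline U$

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\frac{2\gamma\|x-y\|}{(1-\gamma\max\{\|x-x_0\|,\|y-x_0\|\})^3},\tag{2.1}$$

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\frac1{(1-\gamma_0\|x-x_0\|)^2}-1.\tag{2.2}$$

It satisfies the *rank condition* $(R_r)$ if for each $x\in\overline U$ there is a bounded operator $R_x$ of rank at most $r$ with

$$\|I-F'(x_0)^{-1}F'(x)-R_x\|\le 1/2 .$$

Given a nondecreasing function $\omega\ge0$, we say that *$F''$ has modulus $\omega$* if $F$ is twice differentiable and

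$$\|F'(x_0)^{-1}[F''(x)-F''(y)]\|\le\gamma_0\,\omega(\gamma_0\|x-y\|)\qquad(x,y\in\overline U).$$

The modulus is *Dini* if $\int_0^1\omega(t)\,dt/t<\infty$, equivalently if $\sum_n\omega(2^{-n})<\infty$.

**Remark 2.2.** Inequality (2.1) follows from (1.3) on $\overline U$. It also follows from condition (2.2) of [1], which has $\|x-x_0\|$ in place of the maximum. Our optimality statements refer to Definition 2.1.

Condition $(R_r)$ is automatic if $\dim X\le r$. It also holds, for some $r$, for Urysohn operators $F(x)(s)=x(s)-\int_0^1G(s,t,x(t))\,dt$ on $C[0,1]$ with $G$ and $\partial_3G$ continuous. To see this, interpolate the equicontinuous kernels of $F'(x_0)-F'(x)$ piecewise linearly in $s$.

Replacing $F$ by $x\mapsto\gamma_0F'(x_0)^{-1}F(x_0+x/\gamma_0)$, we assume in all lemmas and proofs that

$$Y=X,\qquad x_0=0,\qquad F'(0)=I,\qquad \gamma_0=1 .$$

Define

$$f(t)=b-t+\frac{t^2}{1-t}=\frac{2(\rho-t)^2}{1-t},\qquad m=-f',\qquad g(t)=t+f(t),$$

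$$\mu=f''(\rho)=\frac4c,\qquad \Lambda=1+\delta=\gamma\Big(\frac{1-\rho}{1-\gamma\rho}\Big)^3 .$$

The function $m$ is concave and decreasing, with $m(0)=1$ and $m(\rho)=0$. Also $\delta=O(\gamma-1)$ as $\gamma\to1$. For $\|x\|,\|y\|\le t<\rho$, the Banach lemma, (2.2) and (2.1) give

$$\|F'(x)^{-1}\|\le \frac1{m(t)},\qquad \|F'(x)-F'(y)\|\le\Lambda f''(t)\|x-y\|.\tag{2.3}$$

The second bound also holds for $t=\rho$. Applying it on fine subdivisions of a segment $[x,x+h]\subseteq\overline U$ gives

$$\|F(x+h)-F(x)-F'(x)h\|\le\Lambda\|h\|^2\int_0^1(1-\tau)f''(\|x+\tau h\|)\,d\tau.\tag{2.4}$$

For $0\le t<\rho$ put $\varepsilon=\rho-t$, $v=1-t$, $s(t)=\varepsilon/v$ and $N_f(t)=t+f(t)/m(t)$. Direct computation gives

$$\frac fm=\frac{\varepsilon v}{v+c},\qquad \frac{f''}m=\frac1{\varepsilon v(v+c)}\le\frac c{\varepsilon v}\le\frac1\varepsilon,\qquad s(N_f(t))=\frac{s(t)}2.\tag{2.5}$$

Let $t_0=0$, $t_{n+1}=N_f(t_n)$, $\varepsilon_n=\rho-t_n$, $v_n=1-t_n$ and $d_n=t_{n+1}-t_n$. Then

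$$\varepsilon_n=\rho\,2^{-n}v_n,\qquad \frac{\varepsilon_n}{\varepsilon_{n+1}}=2+\frac{\varepsilon_n}c\le1+\sqrt2,\qquad \frac{\varepsilon_n}2\le d_n=\frac{v_n\varepsilon_{n+1}}c.\tag{2.6}$$

We cannot use $\{t_n\}$ to majorize $\{x_n\}$. It does majorize suitable points on the Newton path (see [7] for this path). The existence and uniqueness in the next lemma are due to Wang [17].

**Lemma 2.3.** *Assume the $(1,\gamma)$ condition and $\beta\le b$. Then $F$ has a unique zero $x^*\in\overline U$, and $f(\|x^*\|)\ge b-\beta$. Moreover, there are points $z_n$, with $z_0=0$, such that*

$$\|z_n\|\le t_n,\qquad\|z_n-x^*\|\le\varepsilon_n,\qquad\|F(z_n)\|\le f(t_n).$$

**Proof.** Solve $z'=-b^{-1}m(t)F'(z)^{-1}F(0)$, $z(0)=0$, in $U(0,\rho)$. Then $F(z(t))=b^{-1}f(t)F(0)$. By (2.3), the locally Lipschitz function $f(\|z(t)\|)-(\beta/b)f(t)$ is nondecreasing. Hence

$$f(\|z(t)\|)\ge b-\beta+(\beta/b)f(t)\ge f(t).$$

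Thus $\|z(t)\|\le t$ and $\|z'(t)\|\le1$. The solution therefore exists on $[0,\rho)$ and has a limit $x^*$ at $\rho$. This limit is a zero with $f(\|x^*\|)\ge b-\beta$. Take $z_n=z(t_n)$.

For uniqueness, let $T(x)=x-F(x)$, so that $\|T'(x)\|\le g'(\|x\|)$. Induction gives $\|T^j(0)\|\le g^j(0)$, and $\|y-T^j(0)\|\le\rho-g^j(0)$ for every zero $y\in\overline U$. Since $g^j(0)\to\rho$, the zero is unique. ∎

In Lemmas 2.4–2.7 we keep these hypotheses and assume $(R_r)$ and $\delta\le1/100$. The letter $C$ and the symbol $O(\cdot)$ involve constants depending only on $r$. Define

$$\mathcal B_n(\sigma)=\{x:\ \|x\|\le t_n+\sigma\varepsilon_n,\ \ \|x-x^*\|\le(1+\sigma)\varepsilon_n\},$$

$$\mathcal A_n(\sigma)=\{x\in\mathcal B_n(\sigma):\ \|F(x)\|\le(1+\sigma)f(t_n)\}.$$

These are perturbed versions of the invariant sets of Ferreira and Svaiter [9]. The set $\mathcal B_n(\sigma)$ is convex, and $z_n\in\mathcal A_n(0)$. For $\sigma<1$ and $x\in\mathcal B_n(\sigma)$, concavity of $m$ gives

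$$\|F'(x)^{-1}\|\le\frac1{(1-\sigma)m(t_n)}\le\frac1{(1-\sigma)f''(t_n)\varepsilon_n}.\tag{2.7}$$

We shall also use the crude bound

$$\|F(x)\|\le100\,\varepsilon_n^2.\tag{2.8}$$

It holds on $\mathcal A_n(1/2)$. By (2.4) it also holds if $x=N(x')\in\mathcal B_n(1/2)$ with $x'\in\mathcal B_{n-1}(1/2)$, because then $\|x-x'\|\le5.2\,\varepsilon_n$ and $\Lambda\mu\le6$.

One Newton step may multiply $\sigma$ by a fixed factor, but it hardly increases distances measured in units of $\varepsilon_n$.

**Lemma 2.4.** *Let $\delta\le\sigma\le1/100$ and $y\in\mathcal A_n(\sigma)$. Then $N(y)\in\mathcal A_{n+1}(10\sigma)$. If $\|x-y\|\le\sigma\varepsilon_n$, then*

$$\frac{\|N(x)-N(y)\|}{\varepsilon_{n+1}}\le(1+10\sigma)\frac{\|x-y\|}{\varepsilon_n}.\tag{2.9}$$

**Proof.** Put $h=N(y)-y$. By (2.7), $\|h\|\le\frac{1+\sigma}{1-\sigma}d_n$. By (2.6),

$$\|y+\tau h\|\le t_n+\tau d_n+6\sigma\varepsilon_{n+1}<\rho\qquad(0\le\tau\le1).$$

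Since $6\varepsilon_{n+1}\le v_{n+1}$, we have $f''(\|y+\tau h\|)\le(1-\sigma)^{-3}f''(t_n+\tau d_n)$. Now (2.4) and Taylor's formula for $f$ give

$$\|F(N(y))\|\le\frac{(1+\sigma)^3}{(1-\sigma)^5}f(t_{n+1})\le(1+10\sigma)f(t_{n+1}).$$

Next, $\|y+\tau(x^*-y)\|\le t_n+\tau\varepsilon_n+(1-\tau)\sigma\varepsilon_n$, and

$$\varepsilon_n^2\int_0^1(1-\tau)f''(t_n+\tau\varepsilon_n)\,d\tau=m(t_n)\varepsilon_{n+1}.$$

So (2.4) on $[y,x^*]$ and (2.7) give

$$\|N(y)-x^*\|\le\frac{(1+\sigma)^3}{(1-\sigma)^4}\varepsilon_{n+1}\le(1+10\sigma)\varepsilon_{n+1}.$$

This proves the first assertion.

For the second, use the identity

$$F'(x)[N(x)-N(y)]=[F(y)-F(x)-F'(x)(y-x)]-[F'(x)-F'(y)]h .$$

Both $x$ and $y$ have norm at most $t=t_n+2\sigma\varepsilon_n$, and $1-t\ge(1-\sigma)v_n$. By (2.3), (2.5) and (2.6),

$$\begin{aligned}\|N(x)-N(y)\|&\le\Lambda\frac{f''(t)}{m(t)}\Big(\frac{\|x-y\|}2+\|h\|\Big)\|x-y\|\\&\le\frac{(1+\sigma)(1+2\sigma)}{(1-2\sigma)(1-\sigma)^2}\,\frac{c\,d_n}{v_n\varepsilon_n}\,\|x-y\|.\end{aligned}$$

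The first fraction is at most $1+10\sigma$, and $c\,d_n/v_n=\varepsilon_{n+1}$. ∎

Put $B=F'(x^*)$ and $[h]_n=\|h\|+\|Bh\|/\varepsilon_n$. If $x\in\mathcal B_n(1/2)$ satisfies (2.8), then (2.4) yields

$$[x-x^*]_n\le C\varepsilon_n.\tag{2.10}$$

The rank condition enters only through the next lemma. It says that $B$ affects the iteration near at most $r$ scales.

**Lemma 2.5.** *There are at most $r$ positive numbers $a_i$ such that, with*

$$\chi_n=\varepsilon_n+\sum_i\min\{\varepsilon_n/a_i,\ a_i/\varepsilon_n\},$$

*we have $\|F'(x)^{-1}Bh\|\le C\chi_n[h]_n$ for all $n$, all $x\in\mathcal B_n(1/2)$ and all $h\in X$.*

**Proof.** Let $\Gamma=F'(x)^{-1}$. We have $\|\Gamma\|\le C/\varepsilon_n$ and $\|F'(x)-B\|\le C\varepsilon_n$. Hence

$$\|\Gamma B\|\le C,\qquad\|B\Gamma\|\le C.\tag{2.11}$$

Write $B=S-R$, where $\|I-S\|\le1/2$ and $R$ has rank at most $r$. Let $V$ be the range of $S^{-1}R$. By John's theorem [11], a normed space of dimension at most $r$ carries a Euclidean norm within a factor $\sqrt r$ of its own. Choose such norms on $V$ and $BV$. The singular value decomposition gives an orthonormal basis $e_i$ of $V$ whose images $Be_i$ are orthogonal. Let $a_i$ be the Euclidean length of $Be_i$. Terms with $a_i=0$ contribute nothing below and are omitted from $\chi_n$.

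Put $u=S^{-1}Rh=\sum u_ie_i$. Then $h-u=S^{-1}Bh$, so $\|h-u\|\le2\varepsilon_n[h]_n$. Since $\|B\|\le2$, it follows that $[u]_n\le C[h]_n$. Consequently

$$|u_i|\le C[h]_n\min\{1,\varepsilon_n/a_i\},\qquad\|\Gamma Be_i\|\le C\min\{1,a_i/\varepsilon_n\}.$$

Multiply these bounds, sum over $i$, and add $\|\Gamma B(h-u)\|\le C\varepsilon_n[h]_n$. ∎

The main step is to show that, away from the scales $a_i$, the inequalities defining $\mathcal A_n(\sigma)$ almost determine the point, whatever the norm. The proof is a quantitative use of the classical fact that the identity is an extreme point of the unit ball of operators (see [4]). The averaging device is in the spirit of Chernoff's $\sqrt n$-lemma [5].

**Lemma 2.6.** *Let $\delta\le\sigma\le1/2$, and let $x_+,x_-\in\mathcal B_n(\sigma)$ satisfy (2.8). Then*

$$\|x_+-x_-\|\le C(\sigma+\chi_n)^{1/3}\varepsilon_n .$$

**Proof.** Put $\lambda=\sigma+\chi_n$. Since $\|x_+-x_-\|\le3\varepsilon_n$, we may assume $\lambda\le1$. Let

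$$w_\pm=x_\pm-x^*,\qquad\bar x=\tfrac12(x_++x_-)\in\mathcal B_n(\sigma),\qquad\Gamma=F'(\bar x)^{-1},\qquad P=I-\Gamma B.$$

Take a point $y=x^*+\tau_+w_++\tau_-w_-$ with $0\le\tau_\pm\le1/2$ and $\tau=\tau_++\tau_-\in(0,1)$. It lies in $\overline U$, and

$$\|y-x^*\|\le\tau(1+\sigma)\varepsilon_n,\qquad\|\bar x-y\|\le(1-\tau)(1+\sigma)\varepsilon_n .$$

Split $P=P_1+P_2$, where $P_1=\Gamma[F'(y)-B]$ and $P_2=\Gamma[F'(\bar x)-F'(y)]$. By (2.3), (2.7) and $\mu/f''(t_n)\le1+C\varepsilon_n$,

$$\|P_1\|\le\tau(1+C\lambda),\qquad\|P_2\|\le(1-\tau)(1+C\lambda).$$

We claim that $E=P_1-\tau P$ is small on $w_\pm$. Let $l=\lceil\lambda^{-2/3}\rceil$. Then $l\lambda\le2$, so $(1+C\lambda)^l$ is bounded. Take independent random variables $\iota_1,\dots,\iota_l\in\{0,1\}$ with mean $\tau$. Put $W_j=P_1/\tau$ if $\iota_j=1$, and $W_j=P_2/(1-\tau)$ otherwise. Then $\mathbb E\,W_j=P$ and $\mathbb E[(\iota_j-\tau)W_j]=E$. By independence and $\mathbb E\big|\sum_j(\iota_j-\tau)\big|\le\sqrt l$,

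$$\Big\|\sum_{j=1}^lP^{l-j}EP^{j-1}\Big\|=\Big\|\mathbb E\Big[\sum_{j=1}^l(\iota_j-\tau)\,W_l\cdots W_1\Big]\Big\|\le C\sqrt l.\tag{2.12}$$

Let $w$ be $w_+$ or $w_-$. By (2.10), $[w]_n\le C\varepsilon_n$. The vector $Ew$ is the image under $\Gamma$ of a vector of norm $O(\varepsilon_n^2)$, so (2.11) gives $[Ew]_n\le C\varepsilon_n$ as well. Lemma 2.5 now yields

$$\|Pw-w\|\le C\lambda\varepsilon_n,\qquad\|PEw-Ew\|\le C\lambda\varepsilon_n .$$

The powers $P^j$, $j\le l$, are uniformly bounded. Telescoping gives $P^{l-j}EP^{j-1}w=Ew+O(l\lambda\varepsilon_n)$. By (2.12),

$$\|Ew\|\le C(l^{-1/2}+l\lambda)\varepsilon_n\le C\lambda^{1/3}\varepsilon_n,$$

which is the claim. Therefore, uniformly in $y$,

$$\Gamma F'(y)w_\pm=Ew_\pm+\tau Pw_\pm+\Gamma Bw_\pm=\tau w_\pm+O(\lambda^{1/3}\varepsilon_n).$$

Integrate $\Gamma F'$ along the two broken lines $x^*\to x^*+\frac12w_\pm\to\bar x$. This gives

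$$\Gamma F(\bar x)=\tfrac18w_++\tfrac38w_-+O(\lambda^{1/3}\varepsilon_n),\qquad \Gamma F(\bar x)=\tfrac18w_-+\tfrac38w_++O(\lambda^{1/3}\varepsilon_n).$$

Subtracting proves the lemma. ∎

Near a singular root, Newton's method typically halves the error [10], [14]. We need the following version of this phenomenon.

**Lemma 2.7.** *Suppose that $F''$ has modulus $\omega$. If $0\le\sigma\le1/2$ and $x\in\mathcal B_n(\sigma)$ satisfies (2.8), then*

$$N(x)\in\mathcal B_{n+1}\big(\sigma+C\chi_n+C\omega(2^{-n})\big).$$

**Proof.** Let $w=x-x^*$, so that $\|w\|\le2^{-n}$, and let $\hat x=x^*+w/2$. Expand $F$ and $F'$ at $x^*$. The quadratic terms cancel in

$$F'(x)[N(x)-\hat x]=\tfrac12F'(x)w-F(x)=-\tfrac12Bw+O\big(\omega(2^{-n})\varepsilon_n^2\big).$$

By (2.7), (2.10) and Lemma 2.5, $\|N(x)-\hat x\|\le C(\chi_n+\omega(2^{-n}))\varepsilon_{n+1}$. Since $\hat x$ is the midpoint of $x$ and $x^*$,

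$$\|\hat x\|\le\rho-(1-\sigma)\varepsilon_n/2,\qquad\|\hat x-x^*\|\le(1+\sigma)\varepsilon_n/2 .$$

Finally, $\varepsilon_{n+1}\le\varepsilon_n/2\le(1+\chi_n)\varepsilon_{n+1}$ by (2.6). ∎

We now state the main theorem, in the original variables.

**Theorem 2.8.** *For every $r$ there is $\kappa_1(r)>1$, and for every $r$ and every Dini modulus $\omega$ there is $\kappa_2(r,\omega)>1$, with the following property. Let $F$ satisfy the $(\gamma_0,\gamma)$ condition and $(R_r)$. Assume one of the following.*

*(a) $1<\gamma/\gamma_0\le\kappa_1(r)$ and*

$$\beta\gamma_0\le3-2\sqrt2-\exp\Big(-\big(\gamma/\gamma_0-1\big)^{-\frac1{80(r+1)}}\Big).$$

*(b) $F''$ has modulus $\omega$, $\ \gamma/\gamma_0\le\kappa_2(r,\omega)$, and*

$$\beta\gamma_0\le3-2\sqrt2 .$$

*Then Newton's method (1.2) is well defined, stays in $U(x_0,\rho/\gamma_0)$, and converges to the unique zero $x^*$ of $F$ in $\overline U(x_0,\rho/\gamma_0)$. For all $n\ge0$,*

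$$\|x_n-x^*\|\le\frac{4\rho}{\gamma_0}\;2^{-n-2^{n-3}\sqrt{b-\beta\gamma_0}}.\tag{2.13}$$

*If $\beta\gamma_0<b$, the convergence is Q-quadratic.*

**Proof.** *Step 1: reduction.* Put $\Delta=\rho-\|x^*\|$. By Lemma 2.3, $b-\beta\le2\Delta^2/c$. Let $\nu\ge1$ be the first index with $\varepsilon_\nu\le\Delta/8$. If $\Delta=0$, put $\nu=\infty$; in that case $\beta=b$. For finite $\nu$, the inequality $\rho2^{1-\nu}\ge\varepsilon_{\nu-1}>\Delta/8$ gives

$$2^\nu\sqrt{b-\beta}\le16\rho\sqrt{2/c}<8.\tag{2.14}$$

It suffices to show that

$$x_n\text{ is defined and lies in }\mathcal B_n(1/2)\text{ for all }n\le\nu.\tag{2.15}$$

Indeed, (2.15) gives $\|x_n-x^*\|\le2\rho2^{-n}$, and hence (2.13), for $n\le\nu$. If $\nu$ is finite, it also gives $\|x_\nu-x^*\|\le\Delta/4$. On $\overline U(x^*,\Delta/4)$, (2.3) and (2.5) yield

$$\|N(x)-x^*\|\le\|x-x^*\|^2/\Delta .$$

So the later iterates stay in this ball, and for $n=\nu+j$,

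$$\|x_n-x^*\|\le2\rho\,2^{-\nu}4^{1-2^j}\le4\rho\,2^{-n-2^j}.$$

With (2.14), this proves all the assertions of the theorem.

*Step 2: exceptional indices.* Let $K_0\ge K\ge7$ be integers, to be chosen below. Call $n$ *exceptional* if $n\le K_0$, or if $2^{-K}\le a_i/\varepsilon_n\le2^K$ for some $i$. Call it *regular* otherwise.

Since $\varepsilon_{n+1}\le\varepsilon_n/2$, each $a_i$ contributes at most $2K+1$ indices, and these are consecutive. So there are at most $J=K_0+1+r(2K+1)$ exceptional indices. Summing geometric series gives

$$\sum_{n\text{ regular}}\chi_n\le(4r+1)2^{-K}.\tag{2.16}$$

In both cases we shall arrange that

$$10^{J+1}\delta\le2^{-K}.\tag{2.17}$$

Repeated use of Lemma 2.4 then gives

$$N^j(z_n)\in\mathcal A_{n+j}(2^{-K})\qquad(n\ge0,\ 0\le j\le J+1).\tag{2.18}$$

*Step 3: case (a).* Take

$$K_0=K=\Big\lfloor\frac{\log_2(1/\delta)}{11(r+1)}\Big\rfloor .$$

This is as large as we please when $\kappa_1$ is close to $1$. Since $J+1\le3(r+1)K$, (2.17) holds.

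Define $y_0=0$. For $n\ge1$ let $y_n=N(y_{n-1})$ if $n$ is exceptional, and $y_n=z_n$ if $n$ is regular. By (2.18), $y_n\in\mathcal A_n(2^{-K})$ and $N(y_n)\in\mathcal A_{n+1}(2^{-K})$. For every $n$,

$$\|N(y_n)-y_{n+1}\|\le C2^{-K/3}\varepsilon_{n+1}.$$

Indeed, the left side is zero if $n+1$ is exceptional, and Lemma 2.6 and (2.16) apply otherwise.

Put $\theta_n=\|x_n-y_n\|/\varepsilon_n$ and $\sigma=2^{-K/6}$. Then $\theta_0=0$. As long as $\theta_n\le\sigma$, (2.9) gives

$$\theta_{n+1}\le(1+10\sigma)\theta_n+C2^{-K/3}.$$

For large $K$ and $n\le2^{K/7}$ we have $(1+10\sigma)^n\le2$. Induction therefore yields

$$\theta_n\le Cn(1+10\sigma)^n2^{-K/3}\le2C\,2^{-4K/21}\le\sigma .$$

Thus $x_n\in\mathcal B_n(2\sigma)\subseteq\mathcal B_n(1/2)$ for $n\le2^{K/7}$. By (2.14) and hypothesis (a), if $\kappa_1$ is close enough to $1$ then

$$\nu\le3+(\gamma-1)^{-\frac1{80(r+1)}}\le\tfrac12\,\delta^{-\frac1{77(r+1)}}\le2^{K/7}.$$

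This proves (2.15).

*Step 4: case (b).* Put $\sigma_0=2^{-K}$ and $\sigma_{i+1}=C_*\sigma_i^{1/3}$, where $C_*\ge3$ is a sufficiently large constant depending only on $r$. For $i\le r$,

$$2^{-K}\le\sigma_i\le C_*^{3/2}\,2^{-K/3^r}.$$

We can therefore fix $K$, depending only on $r$, so that $K\sigma_0,\dots,K\sigma_r$ are as small as required below. Next fix $K_0\ge K$ with

$$\sum_{n>K_0}\omega(2^{-n})\le2^{-K}.\tag{2.19}$$

Finally choose $\kappa_2>1$ so that (2.17) holds.

The exceptional indices form maximal runs of consecutive integers $I_0,I_1,\dots,I_p$, in increasing order, with $0\in I_0$ and $p\le r$. Let $n_i=1+\max I_i$. We prove by induction on $i$ that

$$x_n\in\mathcal B_n(\sigma_i)\qquad(n\le n_i).\tag{2.20}$$

For $i=0$ this is (2.18), because $x_0=z_0$.

Assume (2.20). Apply Lemma 2.7 successively at the regular indices $n_i,n_i+1,\dots$ At each of them (2.8) holds, since the current and the preceding iterate lie in their sets $\mathcal B(1/2)$. By (2.16) and (2.19), the parameter increases by at most $C2^{-K}$ in total. Hence

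$$x_n\in\mathcal B_n(C\sigma_i)\qquad(n_i\le n<\min I_{i+1}).\tag{2.21}$$

If $i=p$, this holds for all $n\ge n_p$.

If $i<p$, let $n=\min I_{i+1}-1$, which is regular. Lemma 2.6, (2.16) and (2.21) give $\|x_n-z_n\|\le\theta\varepsilon_n$ with $\theta=\sigma_{i+1}/3$, by the choice of $C_*$. For $0\le j\le n_{i+1}-n\le r(2K+1)+1$, use (2.18) and (2.9) with $\sigma=2\theta$. Since $K\theta$ is small, induction on $j$ gives

$$\|x_{n+j}-N^j(z_n)\|\le(1+20\theta)^j\,\theta\,\varepsilon_{n+j}\le2\theta\,\varepsilon_{n+j}.$$

As $2^{-K}\le\theta$, we get $x_{n+j}\in\mathcal B_{n+j}(3\theta)$. Together with (2.21), this is (2.20) for $i+1$.

Now (2.20) and (2.21) for $i=p$ give (2.15). ∎

**Corollary 2.9.** *For every $r$ there is $\kappa(r)>1$ with the following property. Let $X$ be any normed space of dimension $r$. Let $F$ be given on $U(x_0,1/\gamma)$ by its Taylor series at $x_0$, with $\gamma(F,x_0)\le\gamma$. If (2.2) holds, $\gamma_0\le\gamma\le\kappa(r)\gamma_0$ and $\beta\gamma_0\le3-2\sqrt2$, then the conclusions of Theorem 2.8 hold.*

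**Proof.** Termwise differentiation gives (1.3). If $\gamma\le2\gamma_0$, it also gives

$$\|F'(x_0)^{-1}F'''(x)\|\le24\gamma_0^2(1-2\rho)^{-4}\le816\gamma_0^2\qquad(x\in\overline U).$$

Take $\kappa(r)=\min\{2,\kappa_2(r,\omega)\}$ with $\omega(t)=816t$. ∎

**Remark 2.10.** (i) The constant $b$ in (b) cannot be raised in any nonzero space. Choose $u\in X$ and $\phi\in X^*$ with $\|u\|=\|\phi\|=\phi(u)=1$, and put

$$F(x)=x-\Big(\beta+\frac{\phi(x)^2}{1-\phi(x)}\Big)u\qquad(\|x\|<1).$$

This operator satisfies the $(1,1)$ condition and $(R_1)$, and $F''$ has modulus $24t$. It has no zero if $\beta>b$.

(ii) Increasing $\gamma_0$ towards $\gamma$ preserves all the conditions of Definition 2.1. So, whatever the ratio $\gamma/\gamma_0$, case (b) gives convergence when $\beta\gamma\le b\min\{\kappa_2,\gamma/\gamma_0\}$. This is strictly weaker than (1.4) whenever $\gamma_0<\gamma$.

(iii) The usual two-constant majorizing sequences have the form $\tau_0=0$, $\tau_{n+1}=\tau_n+Q_n/m(\tau_n)$, with $Q_0=\beta$. For $n\ge1$, the residual bound $Q_n$ is at least the Taylor remainder of $f$, which equals $f(\tau_n)-f(\tau_{n-1})+Q_{n-1}$. The inequality is strict as soon as $\gamma>\gamma_0$ is used. For $\beta=b$, the difference $Q_n-f(\tau_n)$ is thus nondecreasing and eventually positive. The steps are then bounded below, and $\tau_n$ leaves $[0,\rho)$. Hence such sequences cannot prove (b).

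We end the section by showing that Dini's condition is sharp. The same example shows that the subtracted term in (a) cannot simply be deleted when $r\ge3$.

**Proposition 2.11.** *Let $\omega$ be concave and nondecreasing, with $\omega(0)=0$ and $\sum\omega(2^{-n})=\infty$. For every $\gamma\in(1,1/\rho)$ there is an operator on $(\mathbf R^3,\|\cdot\|_\infty)$ with the following properties: it satisfies the $(1,\gamma)$ condition with $\beta=b$, its second derivative has modulus $\omega(t)+25t$, and Newton's method reaches a point where $F\ne0$ and $F'$ is singular.*

**Proof.** On $U(0,1)$, with $x_0=0$, let

$$F(\xi,\eta,\zeta)=\big(-f(\xi)+h_0(\xi-\zeta),\ \ -f(\eta)+h(\eta-\xi),\ \ \zeta-g(\xi)+\Psi(\xi)\big).$$

Here $h_0,h,\Psi$ are smooth nondecreasing functions that vanish on $(-\infty,0]$. Then $F'(0)=I$ and $F(0)=-(b,b,b)$.

*The hypotheses.* If $|h_0''|,|h''|,|\Psi''|$ are small enough, then $\|F''(x)\|\le\gamma f''(\|x\|)$, which gives (2.1).

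For (2.2), each row of $I-F'(x)$ must have absolute sum at most $g'(\|x\|)$. We use $|g'(t)|\le g'(|t|)$ and $g''\ge2$ on $[0,\rho]$. The bound is clear for the third row. For the second row, the sum is $h'+|g'(\eta)-h'|$, where $h'=h'(\eta-\xi)$. It equals $|g'(\eta)|$ unless $\xi<\eta$, in which case $h'\le(\eta-\xi)/2$ and there are two possibilities.

- If $\eta\ge0$, the sum is at most $\max\{g'(\eta),2h'\}\le g'(\|x\|)$.
- If $\eta<0$, it is at most $|\xi|-|\eta|+g'(|\eta|)\le g'(|\xi|)$.

The first row is treated in the same way.

Finally, $|f'''|\le24$ on $[-\rho,\rho]$. So $F''$ has the stated modulus if $h_0'''$ and $\Psi'''$ are small and $h''$ has a small multiple of $\omega$ as modulus of continuity.

*Separating the first two coordinates.* Write $x_n=(\xi_n,\eta_n,\zeta_n)$. Let $\Psi'$ be a small, narrow bump around $t_1$, supported in $(0,t_2)$, with integral $A<\Psi'(t_1)d_1$. Then

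$$x_1=(t_1,t_1,t_1),\qquad x_2=(t_2,t_2,t_2-A'),\qquad A'=\Psi(t_1)+\Psi'(t_1)d_1>A .$$

Let $h_0$ vanish on $(-\infty,A]$ and equal a small constant $a>0$ on $[A',\infty)$. Then

$$\eta_3=t_3,\qquad \xi_3=t_3-a/m(t_2)>t_2,\qquad \xi_3-\zeta_3=A-a.$$

For $n\ge3$, as long as the method is defined, $\xi_{n+1}=N_f(\xi_n)$ and $\zeta_{n+1}=\xi_{n+1}-A$, whatever $h$ is. Since $c\le|s'|\le1/c$ on $[0,\rho]$, (2.5) gives $t_n-\xi_n\ge c_02^{-n}$ for some $c_0>0$. In the rest of this proof, constants may depend on the choices already made.

*Prescribing the second coordinate.* For a small $\tau>0$ and $n\ge3$, set

$$\eta_{n+1}=\min\{\rho,\ N_f(\eta_n)+\tau2^{-n}\omega(2^{-n})\},\qquad e_n=\eta_{n+1}-N_f(\eta_n).$$

While $\eta_{n+1}<\rho$, the positive number $2^ns(\eta_n)$ drops by at least $2c\tau\omega(2^{-n})$ at each step. Hence there is a first index $\bar n$ with $\eta_{\bar n}=\rho$.

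Put $u_n=\eta_n-\xi_n$. Since $0<N_f'\le1/2$, we have $\eta_n\ge t_n$. For small $\tau$ it follows that

$$u_n\ge c_02^{-n},\qquad u_{n+1}\le\tfrac12u_n+e_n\le\tfrac34u_n\qquad(3\le n<\bar n).$$

*Choosing $h$.* Fix a smooth $\varphi$ with values in $[0,1]$, support in $[0.99,1.01]$, and $\varphi(1)=1$. Set

$$h'(u)=\sum_{3\le n<\bar n}p_n\,\varphi(u/u_n).$$

The summands have disjoint supports. The prescribed $\eta_n$ are the Newton coordinates provided that $p_n\ge0$ and

$$p_n(u_n-u_{n+1})=m(\eta_n)e_n+h(u_n).$$

Here $h(u_n)=c_1p_nu_n+c_2\sum_{j>n}p_ju_j$, with $0<c_1\le0.01$ and $0<c_2\le0.02$. Solving backwards from $n=\bar n-1$ gives

$$0\le p_n\le5\,m(\eta_n)e_n/u_n+\tfrac14\max_{j>n}p_j .$$

Since $m(\eta_n)\le C2^{-n}$, we obtain $p_n\le C\tau2^{-n}\omega(2^{-n})$.

On the $n$-th support, therefore, $|h''|\le C\tau\omega(2^{-n})$ and $|h'''|\le C\tau2^n\omega(2^{-n})$. Concavity gives $\omega(2^{-n})\min\{1,2^nt\}\le\omega(t)$, so $h''$ has modulus $C\tau\omega$. All the hypotheses thus hold for small $\tau$.

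At $x_{\bar n}$ we have $m(\eta_{\bar n})=h'(u_{\bar n})=0$, so the second row of $F'$ vanishes. The first component of $F$ is $-f(\xi_{\bar n})\ne0$. ∎

## 3. Semilocal Convergence on the Real Line

For scalar equations the admissible ratio can be found exactly. Let $\kappa^*=1.8095\ldots$ be the unique root in $(1,1/\rho)$ of

$$\kappa\Big(\frac{1-\rho}{1-\kappa\rho}\Big)^3=3+\sqrt{10}.\tag{3.1}$$

The proof follows the principle that a scalar iteration without two-cycles converges [6], [12]. We give the argument directly.

**Theorem 3.1.** *Let $X=Y=\mathbf R$ and $\gamma_0\le\gamma<\gamma_0/\rho$. If $\gamma\le\kappa^*\gamma_0$, then Newton's method is well defined and converges to $x^*$ for every $F$ that satisfies the $(\gamma_0,\gamma)$ condition and $\beta\gamma_0\le3-2\sqrt2$. If $\gamma>\kappa^*\gamma_0$, there is a smooth $F$ satisfying these hypotheses for which the method enters a two-cycle.*

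**Proof.** *Sufficiency.* We may take $\gamma=\kappa^*$, so that $\Lambda=3+\sqrt{10}$. The case $\beta=0$ is trivial. Replacing $F(x)$ by $-F(-x)$ if necessary, assume $F(0)=-\beta<0$.

On $[0,\rho]$ we have $m\le F'\le2$ and $-F\le f$. Hence $p<N(p)\le N_f(p)<\rho$ for $0\le p<x^*$, while $N(q)<q$ for $x^*<q<\rho$. We claim that

$$0\le p<x^*<q\le N(p)\quad\Longrightarrow\quad N(q)>p.\tag{3.2}$$

Suppose that $N(q)\le p$. Put

$$d=q-p,\qquad A_1=F'(p),\qquad A_2=F'(q),\qquad L=2\gamma(1-\gamma N_f(p))^{-3}.$$

Then $-F(p)\ge A_1d$ and $F(q)\ge A_2d$. On $[p,q]$ we have $F'(x)\le\min\{A_1+L(x-p),\,A_2+L(q-x)\}$. Integration gives

$$A_1+A_2\le\frac{F(q)-F(p)}d\le\frac{A_1+A_2}2+\frac{Ld}4-\frac{(A_1-A_2)^2}{4Ld}.$$

Therefore $Ld\ge A_1+A_2+\sqrt{2(A_1^2+A_2^2)}$.

Let $s=s(p)\in(0,\rho]$. We have $A_1\ge m(p)=2s(2-s)$ and $A_2\ge m(N_f(p))=s(2-s/2)>m(p)/2$. Thus $Ld>\Lambda m(p)/2$. Since $d\le f(p)/m(p)$,

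$$L>\Lambda\frac{m(p)^2}{2f(p)}=\Lambda\mu\,(1-s/2)^2(1-s).\tag{3.3}$$

On the other hand, $\rho-N_f(p)\ge cs/2$ and $\gamma c\ge2(1-\gamma\rho)$. These give $L\le\Lambda\mu(1+s)^{-3}$. This contradicts (3.3), because for $s<0.3$

$$(1+s)^3(1-s/2)^2(1-s)=\big(1+\tfrac12s(1-s)\big)^2(1-s^2)\ge(1+0.7s)(1-0.3s)\ge1 .$$

So (3.2) holds.

We may assume that no iterate equals $x^*$. By (3.2), the iterates lying to the left of $x^*$ form an increasing sequence $p_0=0,p_1,\dots$ Those that follow $p_j$ and precede the next left iterate decrease within $(x^*,N(p_j)]$. In particular the method is well defined.

If $\{x_n\}$ is eventually monotone, it converges. Its limit is $x^*$, since $|F(x_n)|\le2|x_{n+1}-x_n|$.

Otherwise $x^*<\rho$, and $p_{j+1}=N(q_j)$ with $x^*<q_j\le N(p_j)$ for infinitely many $j$. Let $p=\lim p_j$, and let $q\in[x^*,N(p)]$ be a limit point of the $q_j$. Then $N(q)=p$. If $p<x^*$, then $q>x^*$, contrary to (3.2). Hence $p=x^*$. Then $N(p_j)\to x^*$ as well, and so $x_n\to x^*$.

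*Necessity.* Let $\Lambda>3+\sqrt{10}$. The triangle over $[0,1]$ with slopes $1+\Lambda$ and $1-\Lambda$ has area $(\Lambda^2-1)/(4\Lambda)>3/2$. So there is a smooth nondecreasing $H$, equal to $0$ on $(-\infty,0]$ and to $3/2$ on $[1,\infty)$, with $\sup|H''-1|<\Lambda$. Put

$$F(x)=-f(x)+\lambda_n\mu d_n^2\,H\Big(\frac{x-t_n}{d_n}\Big),\qquad\lambda_n=\frac{f(t_{n+1})+m(t_{n+1})d_n}{\frac32\mu d_n^2}.$$

By (2.6), $\lambda_n\to1$ as $n\to\infty$. Outside $[t_n,t_{n+1}]$ we have $F'=m$. On this interval,

$$0\le F'-m=o(1),\qquad F''=\mu(H''-1)+o(1),\qquad 2\gamma(1-\gamma x)^{-3}=\Lambda\mu+o(1).$$

For large $n$, therefore, $F$ satisfies the $(1,\gamma)$ condition with $\beta=b$. Its Newton iterates begin with $t_0,\dots,t_{n+1}$. Since $F(t_{n+1})=m(t_{n+1})d_n$ and $F'(t_{n+1})=m(t_{n+1})$, the next iterate is $t_n$. ∎

**Example 3.2.** Let $x_0=0$ and

$$F(x)=x-b-\frac{x^2}{1-x}+\int_0^xt(1-\cos30t)\,dt .$$

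Then $\beta=b$, and $F'(x)-1=-g'(x)+x(1-\cos30x)$. The two terms have opposite signs, and each has modulus at most $g'(|x|)$. So (2.2) holds with $\gamma_0=1$.

Also $|F''(x)|\le f''(|x|)+30|x|$. For $\gamma=1.8$ and $0\le t\le\rho$,

$$2\gamma(1-\gamma t)^{-3}-f''(t)\ge1.6+13.44t+57t^2\ge30t .$$

Hence (2.1) holds with $\gamma=1.8<\kappa^*$, and Theorem 3.1 gives convergence.

On the other hand, $|F''(\pi/18)|>7.5$ forces $\gamma>1.5$ in both (1.3) and (2.1). Thus $\beta\gamma>0.25$, and criterion (1.4) fails.
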